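# Approximate Top-k Typicality from Ordinary Top-k Queries: Optimal Exponents in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The typicality of an object is its average kernel similarity to the rows of a table. Since this score depends on the whole table, it appears to be out of reach of ordinary top-k query processing. We determine when, and at what cost, an approximate top-k typicality query on Euclidean data can be answered by random samples and ordinary top-k queries.

(1) Among continuous kernels that decrease to zero, the cost at every accuracy can be made independent of the numbers of rows and attributes exactly when the kernel is convex in the squared distance. (2) For each such kernel we find the optimal cost for small additive error, up to a constant factor in the exponent. For the Gaussian kernel it is $2^{\Theta(1/\epsilon)}$. For relative error $\epsilon$ on typicality values at least $\mu$, it is $2^{\Theta(\ln^2(e/\mu)/\epsilon)}$. (3) At any fixed additive error, the most typical answers of an acyclic join can therefore be found in time nearly linear in the input, however large the join is. For the Gaussian kernel, the factor $2^{\Theta(1/\epsilon)}$ is necessary even for two tables, assuming the randomized Strong Exponential Time Hypothesis.

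## 1. INTRODUCTION

What should a database system show when a query has a billion answers? Hua, Pei, Fu, Lin and Leung [9] proposed showing the $k$ most *typical* answers, namely those at which a kernel density estimate of the answer set is highest. They also named the obstacle. An ordinary top-k query scores a row by its own attributes, whereas typicality is a *relative* score that depends on all the other rows. They concluded that the existing top-k machinery does not directly apply, and designed algorithms that examine every answer.

We show that for Euclidean data the existing machinery does suffice, and we determine how many times it must be called.

### 1.1 Motivating Examples

#### 1.1.1 Typical Answers of a Join

A travel agency joins its tables of flights, hotels and tours. An analyst asks, "*Which ten packages are the most typical?*" The join is too large to list. The system can, however, draw a random package, and it can find the packages nearest to a given vector of attribute values. Are these two operations enough?

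#### 1.1.2 Means, Prototypes and Exemplars

The analyst could ask for the packages nearest to the mean. This fails when cheap and expensive packages form two clusters and the mean lies between them. She could try several reference points, or *prototypes*. How many prototypes are needed to reproduce a score defined by all the exemplars?

### 1.2 Our Contributions

First, we prove that for a kernel convex in the squared Euclidean distance, typicality is approximated everywhere by the best score among a bounded number of prototypes (Theorem 1). The bound depends on neither the size nor the dimension of the table. The prototypes are computed from a sample, and one nearest neighbor query per prototype answers the typicality query (Theorem 2).

Second, we prove a lower bound with the same exponent. It holds against adaptive top-k queries with arbitrary monotone scoring functions (Theorem 3 and Corollary 1).

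Third, we show that no bound independent of the table size exists for nonconvex kernels, for the Gaussian kernel under the $L_1$ distance, or for discriminative typicality (Theorem 4).

Last, we apply the reduction to joins and range predicates. For Gaussian typicality on joins, we show that the exponential dependence on $1/\epsilon$ is conditionally necessary for all truly subquadratic algorithms (Theorem 5).

#### 1.2.1 What Is New, and What Is Not Claimed?

For the Gaussian kernel, a weaker bound of $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ can be assembled from known tools (Section 3.2). The new results are the optimal exponent for every convex kernel, the lower bounds, and the characterization by convexity. Our constants are large and we report no experiments.

Section 2 gives the definitions and Section 3 discusses earlier work. Sections 4 and 5 contain the upper and lower bounds. Section 6 gives the applications, and Section 7 concludes.

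## 2. TYPICALITY QUERIES AND ORDINARY QUERIES

### 2.1 Typicality

A *table* $S$ is a bag of $n$ rows in $\mathbb R^d$. It stands for the answers of a query, restricted to the attributes on which typicality is measured. We write $|\cdot|$ for the Euclidean norm.

**Definition 1 (Typicality).** A **profile** is a continuous nonincreasing function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$ and $\lim_{s\to\infty}\kappa(s)=0$. The **typicality** of $o\in\mathbb R^d$ is
$$T(o)=T(o,S)=\frac1n\sum_{b\in S}\kappa(|o-b|^2).$$ ∎

The bandwidth is absorbed by scaling the data. Up to a constant factor, the Gaussian profile $\kappa(s)=e^{-s}$ gives the simple typicality of [9].

Throughout, $0<\epsilon\le1/8$ and $0<\mu\le1$. We put $\varphi=\kappa+\mu$ and $L=\ln(e/\mu)$.

**Definition 2 (Approximate answer).** Let $T_1\ge T_2\ge\cdots$ be the typicality values of the rows, and let $k\le n$. Distinct rows $\tilde o_1,\dots,\tilde o_k$ form an **$(\epsilon,\mu)$-answer** to the top-k typicality query if $T(\tilde o_i)\ge(1-\epsilon)T_i-\epsilon\mu$ for every $i\le k$. ∎

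With $\mu=1$, the additive error is at most $2\epsilon$. The guarantees in [9] are also additive. For general $\mu$, the relative error is at most $2\epsilon$ at every rank with $T_i\ge\mu$.

### 2.2 Ordinary Top-k Queries

**Definition 3 (Ordinary query).** An **ordinary query** specifies arbitrary functions $g_1,\dots,g_d:\mathbb R\to\mathbb R$, a function $F$ that is nondecreasing in each argument, and an integer $k'\ge1$. It returns the $k'$ rows with the highest scores $F(g_1(o_1),\dots,g_d(o_d))$. Ties are broken by an arbitrary fixed order of the rows. ∎

A nearest neighbor query is the special case with score $-|o-c|^2$.

A *reduction* is a randomized algorithm that accesses $S$ only through ordinary queries and uniform random samples, and outputs rows that it has retrieved. It may be adaptive. Its *cost* is the worst-case number of rows retrieved. In running times, we count real arithmetic, random sampling of numbers, and evaluations of $\kappa$, its derivative and its inverse as unit operations.

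### 2.3 Prototypes and Resolution

**Definition 4 (Prototype model).** A **prototype** with center $c$ is a function $o\mapsto a-\lambda|o-c|^2$ with $\lambda\ge0$. A **prototype model** is the pointwise maximum of finitely many prototypes. ∎

The cost of a reduction is governed by the second differences
$$\Delta(s,\theta)=\kappa(s(1+\theta))+\kappa(s(1-\theta))-2\kappa(s),\qquad s>0,\quad 0\le\theta\le\tfrac12 .$$
If $\kappa$ is convex, then $\Delta(s,\cdot)$ is convex, nonnegative and zero at $0$. Hence
$$\Delta(s,\theta)/\theta\ \text{ is nondecreasing in }\theta. \tag{1}$$

**Definition 5 (Resolution).** The **resolution** $\delta=\delta(\kappa,\epsilon,\mu)$ of a convex profile is the largest $\theta\le1/2$ such that $\Delta(s,\theta)\le\epsilon\varphi(s)$ for all $s>0$. ∎

Since $\Delta(s,1/2)\le1$, property (1) gives $\delta\ge\epsilon\mu/2$.

**Example 1 (Gaussian kernel).** For $\kappa(s)=e^{-s}$,
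$$\frac{\sqrt\epsilon}{3L}\le\delta\le\frac{2\sqrt\epsilon}{L}.$$
Indeed, $\Delta(s,\theta)=2e^{-s}(\cosh s\theta-1)$. At $s=L$ we have $\Delta/\varphi\ge L^2\theta^2/(1+e)$, which gives the upper bound.

For the lower bound, take $\theta=\sqrt\epsilon/(3L)$ and $x=\max\{s-L,0\}$. Then $s\theta\le\sqrt\epsilon(1+x)/3$ and $e^{-s}\le e^{-x}\varphi(s)$. Since $2(\cosh z-1)\le z^2e^z$ for $z\ge0$, we get $\Delta/\varphi\le\frac\epsilon9(1+x)^2e^{(1-2x)/3}\le\epsilon$. ∎

**Example 2 (Epanechnikov kernel).** For $\kappa(s)=(1-s)_+$ we have $\Delta(s,\theta)=(s\theta-|s-1|)_+\le\theta$. Equality holds at $s=1$, where $\varphi=\mu$. Thus $\delta=\epsilon\mu$. ∎

## 3. RELATED WORK

### 3.1 Typicality in Psychology and Databases

Prototype theories explain typicality by similarity to an abstract representative [18]. Exemplar theories explain it by summed similarity to stored instances [15]. Models with several prototypes lie between the two [21]. Hua et al. [9] introduced an exemplar score as a database operator in general metric spaces. They gave a linear-time heuristic, and tree-based algorithms with additive guarantees.

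*How Does This Paper Compare?*

Theorems 1 and 3 determine how many prototypes, in the sense of Definition 4, are needed to simulate an exemplar score. Unlike the algorithms of [9], ours do not read the whole table. They require Euclidean distances, and Theorem 4 shows that they cannot extend to all metrics.

### 3.2 Kernel Density Estimation and Mode Finding

A random sample of size $O(\epsilon^{-2})$ approximates a Gaussian kernel density estimate everywhere, in any dimension [13]. Hashing gives fast evaluation with relative error [3]. Lee et al. [12] and Luo et al. [14] approximate the maximum over all of $\mathbb R^d$.

The mean shift method uses the fact that the tangents of a convex profile give a quadratic lower bound on the density [4, 6]. Our prototypes are lower bounds of this kind. Trying $O(1/\epsilon)$ tangents for each point of the sample of [13] gives the weaker bound mentioned in Section 1.2.1.

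*How Does This Paper Compare?*

Fast evaluation still visits every candidate, and the maximizer over $\mathbb R^d$ need not be near any row. We approximate the entire score by functions that an existing engine can maximize over the rows. We select the tangents by a Gaussian shift argument, borrowed from the standard proof of the dual Sudakov inequality [17, 11].

### 3.3 Ranking Implicit Answer Sets

Fagin et al. [5] study top-k queries with monotone aggregation. Acyclic joins support uniform sampling [22] and ranked enumeration under additive scores [20]. Clustering over joins has also been studied, for example in [7]. Onn and Rothblum [16] reduce the maximization of a convex function of a fixed number of linear forms to linear optimization, for suitable combinatorial families.

*How Does This Paper Compare?*

We use sampling and ranking as subroutines. Our score involves one distance for every answer, so the number of forms is unbounded. Theorem 5 builds on Rubinstein's hardness result for approximate closest pairs [19].

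## 4. THE QUERY ANSWERING ALGORITHM

In this section $\kappa$ is convex. We write $\kappa'$ for its right derivative and $\kappa''$ for the nonnegative measure $d\kappa'$ on $(0,\infty)$.

### 4.1 Sampling

**Lemma 1 (Uniform sampling).** *Let $X$ consist of $m$ independent uniform rows of $S$. For a suitable $m=O(\eta^{-3})$, with probability at least $0.9$, we have $|T(o,X)-T(o,S)|\le\eta$ for all $o\in\mathbb R^d$.*

**Proof.** We have $\kappa(s)=\int(1-s/z)_+\,z\,d\kappa'(z)$, and $z\,d\kappa'(z)$ is a probability measure. By the triangle inequality and scaling, it suffices to bound the expected maximum error for the profile $(1-s)_+$. By symmetrization [2], this is at most
$$\frac2m\,E\sup_o\Big|\sum_{b\in X}\chi_b(1-|o-b|^2)_+\Big|,$$
where the $\chi_b$ are independent random signs.

Fix $X$. The sum vanishes unless $o=p+u$ for some $p\in X$ and $|u|\le1$. In that case only rows with $|b-p|\le2$ contribute. Let $Y_p$ be the supremum over these $o$.

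The contraction inequality [11, Theorem 4.12] removes the positive part at the price of a factor $2$. Expanding $1-|o-b|^2=(1-|u|^2)+2\langle u,b-p\rangle-|b-p|^2$ then gives $EY_p\le2(1+4+4)\sqrt m$.

Changing one sign changes $Y_p$ by at most $2$. The bounded differences inequality and the subgaussian maximal inequality [2] therefore give $E\max_pY_p\le18\sqrt m+\sqrt{2m\ln m}$. Markov's inequality completes the proof. ∎

### 4.2 The Error of a Tangent

For $s,t>0$, the tangent at $t$ underestimates $\kappa(s)$ by
$$D(s,t)=\kappa(s)-\kappa(t)-\kappa'(t)(s-t)\ge0 .$$
Put $H(y)=6ye^{4y}$.

**Lemma 2 (Tangent error).** *Let $s,t>0$ and $y=|\ln(t/s)|/\delta$. Then*
$$\varphi(t)\le3^{\lceil y\rceil}\varphi(s)\qquad\text{and}\qquad D(s,t)\le\epsilon H(y)\varphi(s).$$

**Proof.** For every $x>0$,
$$\varphi(xe^{-\delta})\le\varphi(x(1-\delta))\le\Delta(x,\delta)+2\varphi(x)\le3\varphi(x).$$
Iterating proves the first claim.

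Next, $\Delta(x,\delta)=\int(x\delta-|z-x|)_+\,d\kappa'(z)$. The integrand is at least $x\delta/2$ on $[xe^{-\delta/2},x]$, so this interval has $\kappa''$-measure at most $2\epsilon\varphi(x)/(x\delta)$. Covering an interval $[a,b]\subset(0,\infty)$ by such intervals, with right endpoints in $[a,b]$, gives
$$\kappa''([a,b])\le\Big(\frac{2\ln(b/a)}\delta+1\Big)\frac{2\epsilon\varphi(a)}{a\delta}. \tag{2}$$

Take $a=\min\{s,t\}$ and $b=\max\{s,t\}$. Then $(b-a)/a=e^{\delta y}-1\le\delta ye^{y/2}$ and $\varphi(a)\le3^{y+1}\varphi(s)$. Hence
$$D(s,t)\le(b-a)\,\kappa''([a,b])\le6y(2y+1)3^ye^{y/2}\,\epsilon\varphi(s)\le\epsilon H(y)\varphi(s).$$ ∎

### 4.3 Prototypes from Random Tangents

Let $Z$ be a standard normal variable. By dominated convergence, there is an absolute constant $\tau\in(0,1]$ with $E\,H(\tau(1+|Z|))\le1/90$. Set
$$\sigma=\frac{\tau\delta}4,\qquad \eta=\frac1{\lceil10/(\epsilon\mu)\rceil},\qquad q=\Big\lceil4e^{1/\sigma^2}\Big(m\ln\frac3\sigma+\ln\frac{10m}\eta\Big)\Big\rceil,$$
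with $m$ as in Lemma 1.

Call $\rho>0$ a *level* if $\kappa(\rho^2)\in\{\eta,2\eta,\dots,1-\eta\}$. A convex profile is strictly decreasing while it is positive, so there are $1/\eta-1$ levels.

Given a sample $X$, an *anchor* $p\in X$ and a level $\rho$, define for $b\in X$ and $u\in\mathbb R^d$
$$z_b=b-p,\qquad f_b=\max\{\rho^2,|z_b|^2/4\},\qquad s_b(u)=\rho^2+|z_b|^2-2\langle u,z_b\rangle .$$
When $|u|=\rho$, the number $s_b(u)$ is the squared distance from $p+u$ to $b$. The algorithm in Figure 1 guesses all these distances at once, using a single Gaussian vector.

> **Input:** sampling access to $S$, a convex profile $\kappa$, and $\epsilon,\mu$;
> **Output:** a prototype model $M$;
> **Method:**
> 1. draw a sample $X$ of $m$ rows, and let $\mathcal P$ contain only the zero function;
> 2. FOR each anchor $p\in X$ and each level $\rho$, REPEAT steps 3 and 4 $q$ times;
> 3. draw a standard Gaussian $g\in\mathbb R^d$, and set $t_b=\max\{f_b,\,s_b(\sigma\rho g)\}$ for all $b\in X$;
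> 4. add $\ell(o)=\frac1m\sum_{b\in X}\big[\kappa(t_b)+\kappa'(t_b)(|o-b|^2-t_b)\big]$ to $\mathcal P$;
> 5. return $M=\max_{\ell\in\mathcal P}(\ell-\eta)$.
>
> **Figure 1: Computing a prototype model.**

Each $\ell$ is a prototype. Its center is the mean of $X$ with weights $-\kappa'(t_b)$, or any point if these weights all vanish. By convexity, $\ell\le T(\cdot,X)$ everywhere.

**Lemma 3 (Covering).** *Fix $X$, $p$ and $\rho$. Let $U$ be the set of vectors $u$ in the span of the $z_b$ such that $|u|\le\rho$ and $s_b(u)\ge f_b$ for all $b$. With probability at least $1-\eta/(10m)$, for every $u\in U$ one of the $q$ trials satisfies*
$$\sum_bD(s_b(u),t_b)\le\frac\epsilon5\sum_b\varphi(s_b(u)). \tag{3}$$

**Proof.** Let $U_0$ be a maximal $\sigma\rho$-separated subset of $U$. The span has dimension at most $m$, so a volume comparison gives $|U_0|\le(3/\sigma)^m$.

Fix $u_0\in U_0$ and one trial. Put $g'=g-u_0/(\sigma\rho)$ and $Z_b=\langle g',z_b\rangle/|z_b|$, with $Z_b=0$ if $z_b=0$. Let $u\in U$ be within distance $\sigma\rho$ of $u_0$. Since $2\rho|z_b|\le4f_b$ and $4\sigma=\tau\delta$,
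$$|s_b(u)-s_b(u_0)|\le\tau\delta f_b,\qquad |s_b(u)-t_b|\le\tau\delta f_b(1+|Z_b|).$$
The second bound also uses $s_b(u)\ge f_b$, which ensures that raising $s_b(\sigma\rho g)$ to $f_b$ only moves it closer to $s_b(u)$.

The numbers $s_b(u)$, $s_b(u_0)$ and $t_b$ are all at least $f_b$. So the logarithm of the ratio of any two is at most their absolute difference divided by $f_b$. By Lemma 2, $\varphi(s_b(u))$ and $\varphi(s_b(u_0))$ are within a factor $3$ of each other, and
$$D(s_b(u),t_b)\le3\epsilon\,\varphi(s_b(u_0))\,H(\tau(1+|Z_b|)).$$
Consequently (3) holds for all such $u$ on the event
$$\mathcal E:\qquad\sum_b\varphi(s_b(u_0))\,H(\tau(1+|Z_b|))\le\frac1{45}\sum_b\varphi(s_b(u_0)).$$

Let $P_0$ be the law under which $g'$ is a standard Gaussian vector. The choice of $\tau$ and Markov's inequality give $P_0(\mathcal E)\ge1/2$. The true law $P_1$ of $g'$ is $P_0$ shifted by a vector of length at most $1/\sigma$. By the Cauchy–Schwarz inequality,
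$$\tfrac14\le P_0(\mathcal E)^2\le P_1(\mathcal E)\;E_{P_1}\Big[\Big(\frac{dP_0}{dP_1}\Big)^2\Big]\le P_1(\mathcal E)\,e^{1/\sigma^2}.$$
Thus all $q$ trials miss $\mathcal E$ with probability at most $(\sigma/3)^m\eta/(10m)$. A union bound over $U_0$ finishes the proof. ∎

From now on, $W$ denotes a quantity of the form
$$W=(\epsilon\mu)^{-O(1)}\,2^{O(1/\delta^2)},$$
where the implied constants are absolute.

**Theorem 1 (Prototype approximation).** *For every convex profile and every table, the algorithm in Figure 1 draws $O((\epsilon\mu)^{-3})$ rows, runs in time $O(Wd)$, and returns a model $M$ with at most $W$ prototypes. With probability at least $0.8$,*
$$(1-\epsilon)T(o)-\epsilon\mu/2\le M(o)\le T(o)\qquad\text{for all }o\in\mathbb R^d. \tag{4}$$

**Proof.** The size and time bounds follow from the parameters. With probability at least $0.8$, the conclusion of Lemma 1 holds and that of Lemma 3 holds for every anchor and level. Assume this.

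Write $\hat T=T(\cdot,X)$. Then $M\le\hat T-\eta\le T$. We claim that for every $o$ there is an $\ell\in\mathcal P$ with
$$\ell(o)\ge\hat T(o)-\eta-\tfrac\epsilon5(\hat T(o)+\mu). \tag{5}$$

Let $p$ be a row of $X$ nearest to $o$. If $\kappa(|o-p|^2)<\eta$, then $\hat T(o)<\eta$ and the zero function satisfies (5). Otherwise, let $\rho$ be the smallest level with $\rho\ge|o-p|$. Then $\kappa(|o-p|^2)-\kappa(\rho^2)\le\eta$.

Let $u$ be the projection of $o-p$ onto the span of the $z_b$. We have $|u|\le\rho$ and
$$s_b(u)=|o-b|^2+(\rho^2-|o-p|^2).$$
Since $|o-b|\ge|o-p|$, we get $s_b(u)\ge\rho^2$ and $|z_b|^2\le4|o-b|^2\le4s_b(u)$. Hence $u\in U$.

A convex function drops less over an interval when that interval is moved to the right. Therefore
$$\kappa(|o-b|^2)-\eta\le\kappa(s_b(u))\le\kappa(|o-b|^2).$$
Take the trial given by Lemma 3. Its slopes $\kappa'(t_b)$ are nonpositive and $|o-b|^2\le s_b(u)$, so
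$$\ell(o)\ge\frac1m\sum_b\big[\kappa(s_b(u))-D(s_b(u),t_b)\big].$$
Together with (3), this proves (5).

Finally, (5) and $\hat T\ge T-\eta$ give $M(o)\ge(1-\epsilon/5)T(o)-3\eta-\epsilon\mu/5$. Since $\eta\le\epsilon\mu/10$, inequality (4) follows. ∎

### 4.4 Query Answering

A k-nearest neighbor query is *$\gamma$-approximate* if the squared distance of every returned row is at most $1+\gamma$ times that of every omitted row.

**Theorem 2 (Reduction).** *For a convex profile, an $(\epsilon,\mu)$-answer to a top-k typicality query can be found with probability at least $0.8$ using $O((\epsilon\mu)^{-3})$ samples, $W$ k-nearest neighbor queries, and $O(Wkd)$ further time. The queries may be $(\epsilon\mu/2)$-approximate.*

**Proof.** Compute $M$ and pool the $k$ nearest neighbors of every center. Return the $k$ pooled rows with the largest values of $M$, in decreasing order. Assume (4), and put $\gamma=\epsilon\mu/2$.

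Fix $i\le k$ and consider the $i$ most typical rows. Suppose one of them, $o$, is not in the pool. Let $\ell=a-\lambda|\cdot-c|^2$ be a member of $\mathcal P$ that is largest at $o$. Since $\ell(o)\ge0$ and $a=\ell(c)\le1$, we have $\lambda|o-c|^2\le1$. So each of the $k$ rows returned for $c$ has $M$-value at least $M(o)-\gamma$.

Whether or not such an $o$ exists, the pool thus contains $i$ rows with $M$-value at least $(1-\epsilon)T_i-\epsilon\mu$. Since $T\ge M$, the output is an $(\epsilon,\mu)$-answer. ∎

## 5. LOWER BOUNDS

Could adaptive queries, or scoring functions other than distances, do much better?

### 5.1 Hiding a Row

**Lemma 4 (Hiding).** *Let a table consist of a fixed part and one random hidden row, which loses all ties. Let $0<\pi<1$. Suppose that for each ordinary query, with probability at least $1-\pi$, at least $1/\pi$ fixed rows score at least as high as the hidden row. Then a reduction that retrieves the hidden row with probability at least $1/2$ has cost at least $1/(2\pi)$.*

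**Proof.** Suppose the cost is $Q\le1/\pi$. Couple the run with a run on the fixed part alone, stopped before it exceeds $Q$ rows. The accesses of the second run are independent of the hidden row.

The two runs agree until an access returns the hidden row. For each query of the second run, this has probability at most $\pi$. The same holds for each sample, since the table has more than $1/\pi$ rows. The total probability is at most $Q\pi$. ∎

In our constructions, $r$ attributes of the hidden row encode a sign vector $v\in\{\pm1\}^r$. For each of these attributes, a given query weakly prefers one of the two signs. Fix such a preference, and call position $i$ *improvable* if $v_i$ is the other sign. Flipping improvable positions never lowers the score. For uniform $v$, Hoeffding's inequality gives
$$\Pr[\text{fewer than }r/3\text{ positions are improvable}]\le e^{-r/18}. \tag{6}$$

### 5.2 Convex Kernels

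Fix $s>0$ and positive integers $r,J$. Put $\alpha=\sqrt{s/8}$. In $\mathbb R^r\times\mathbb R^r\times\mathbb R^J$, define
$$x(v,w)=\Big(\frac{\alpha v}{\sqrt r},\frac{\alpha w}{\sqrt r},0\Big)\quad\text{for }v,w\in\{\pm1\}^r,\qquad y^\pm_{ij}=(\pm\alpha e_i,\pm\alpha e_i,2\alpha e_j).$$
The two signs in $y^\pm_{ij}$ are equal. The $2rJ$ points $y^\pm_{ij}$ form the *base table*, and $T_0$ denotes typicality with respect to it. Let $\operatorname{ham}$ denote the Hamming distance.

**Lemma 5 (Base table).** *With $\Delta=\Delta(s,1/(2\sqrt r))$,*
$$T_0(x(v,w))=\kappa(s)+\Big(1-\frac{\operatorname{ham}(v,w)}r\Big)\frac\Delta2,\qquad T_0(y^\pm_{ij})\le\kappa(s)+\frac1J .$$

**Proof.** We have $|x(v,w)-y^\pm_{ij}|^2=s\mp s(v_i+w_i)/(4\sqrt r)$. Averaging the kernel over the sign gives $\kappa(s)+\Delta/2$ if $v_i=w_i$, and $\kappa(s)$ otherwise. For the second claim, base points with different $j$ are at squared distance at least $8\alpha^2=s$. ∎

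**Theorem 3 (Lower bound for convex kernels).** *Let $\kappa$ be a convex profile with resolution $\delta\le1/512$. Every reduction that finds an $(\epsilon,\mu)$-answer to the top-1 query with probability at least $1/2$, on all tables in all dimensions, has cost $2^{\Omega(1/\delta^2)}$. Moreover, for some table, every model satisfying (4) has $2^{\Omega(1/\delta^2)}$ prototypes.*

**Proof.** Let $r$ be the largest multiple of $12$ with $1/(2\sqrt r)\ge64\delta$. Then $r\ge12$ and $r=\Theta(1/\delta^2)$. By the maximality of $\delta$, some $s$ has $\Delta(s,2\delta)>\epsilon\varphi(s)$. By (1), the quantity $\Delta$ of Lemma 5 exceeds $32\epsilon\varphi(s)$. Choose $J\ge8/(3\Delta)$.

The hidden row is $x(v,v)$ for a uniform $v$. The fixed part consists of the *decoys*, which are all points $x(v',w')$ with $\operatorname{ham}(v',w')=r/4$, together with copies of the base table. Take enough copies that $|T-T_0|\le\Delta/64$ everywhere.

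By Lemma 5, every fixed row has $T_0\le\kappa(s)+12\Delta/32$. Since $\epsilon\le1/8$, the hidden row has
$$(1-\epsilon)T_0-\epsilon\mu=\kappa(s)+\frac\Delta2-\epsilon\varphi(s)-\frac{\epsilon\Delta}2>\kappa(s)+\frac{13\Delta}{32}. \tag{7}$$
So the hidden row is the only $(\epsilon,\mu)$-answer.

Suppose at least $r/3$ positions of the first block are improvable. Flipping any $r/4$ of them produces a decoy that scores at least as high as the hidden row. There are at least $\binom{r/3}{r/12}\ge4^{r/12}\ge e^{r/18}$ such decoys. By (6), Lemma 4 applies with $\pi=e^{-r/18}$. This proves the first claim.

Now let a model satisfy (4) for the base table. By (7), each $x(v,v)$ scores strictly above all decoys under some prototype. A prototype is the score of an ordinary query, so it can do this for at most a fraction $\pi$ of the vectors $v$. The model therefore has at least $1/\pi$ prototypes. ∎

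**Corollary 1 (Optimal exponents).** *For sufficiently small $\epsilon$, the optimal cost of a top-1 reduction with success probability $0.8$ is as follows. The same bounds hold for the worst-case number of prototypes needed in (4).*

| Profile | Range of $\mu$ | Bound |
|---|---|---|
| Any fixed convex profile | $\mu=1$ | $2^{\Theta(1/\delta^2)}$ |
| Gaussian | $0<\mu\le1$ | $2^{\Theta(\ln^2(e/\mu)/\epsilon)}$ |
| Epanechnikov | $0<\mu\le1$ | $2^{\Theta(1/(\epsilon\mu)^2)}$ |

**Proof.** A profile is not affine, so some interval $[a,b]\subset(0,\infty)$ has $\kappa''([a,b])>0$. Inequality (2) then gives $\delta^2=O(\epsilon)$, with a constant depending on $\kappa$. This and Examples 1 and 2 show that in all three cases $\delta\le1/512$ for small $\epsilon$, and $\ln(1/(\epsilon\mu))=O(1/\delta^2)$. Apply Theorems 1–3. ∎

### 5.3 When No Bounded Reduction Exists

For a target subset $C\subset S$, the discriminative typicality of [9], computed from kernel estimates, is
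$$DT(o)=\frac{|C|}{|S|}T(o,C)-\frac{|S-C|}{|S|}T(o,S-C),\qquad o\in C .$$
Here a reduction may access both $C$ and $S-C$.

**Theorem 4 (Limits of the reduction).** *Consider any one of the following scores:*

*(a) typicality under a fixed nonconvex profile;*

*(b) typicality under the kernel $e^{-\|o-b\|_1^2}$;*

*(c) Gaussian discriminative typicality in Euclidean space.*

*There is a constant $\epsilon_0>0$ such that, for infinitely many $n$, every reduction that finds a row within additive error $\epsilon_0$ of the best score with probability at least $1/2$ has cost $n^{\Omega(1)}$ on tables with $n$ rows and $O(\log n)$ attributes.*

**Proof.** Let $r$ be a large multiple of $24$. Write $t(v)=\frac1r\sum_iv_i$, and let $\mathbf 1$ be the all-ones vector. In each case we encode $v$ as a row $x_v$. The hidden row has $v$ uniform subject to $t(v)=0$. The decoys are all $x_v$ with $t(v)=\pm1/4$.

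A uniform $v$ has $t(v)=0$ with probability at least $1/(r+1)$. So by (6), except with probability $\pi=(r+1)e^{-r/18}$, the hidden row has $r/6$ improvable positions of the same sign. Flipping any $r/8$ of them gives a decoy, and $\binom{r/6}{r/24}\ge4^{r/24}\ge1/\pi$. By Lemma 4, retrieving the hidden row costs $2^{\Omega(r)}$.

It remains to make the hidden row best by a constant margin, using $2^{O(r)}$ rows.

(a) On some interval, $\kappa$ rises above its chord. Let $s>0$ be the leftmost point where the excess is largest. Then $\Delta(s,\theta)<0$ for all small $\theta>0$. Fix such a $\theta\le1/16$ and put $\gamma=-\Delta(s,\theta)/2$.

Choose $\alpha,\beta>0$ with $\alpha^2+\beta^2=s/4$ and $\alpha\beta=2\theta s$. Let $x_v=(\alpha v/\sqrt r,0)$, and take the base points
$$\big(\pm\beta\mathbf 1/\sqrt r,\ \sqrt{3s/4}\;e_j\big),\qquad j\le J=\lceil2/\gamma\rceil .$$
Their squared distances to $x_v$ are $s(1\mp4\theta t(v))$. With respect to the base points, the hidden row therefore has typicality $\kappa(s)$, and each decoy has $\kappa(s)-\gamma$. A base point has typicality at most
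$$1/J+\kappa(3s/2)\le1/J+\kappa(s(1+\theta))\le\kappa(s)-\gamma/2 .$$
Replicate the base points until they form a fraction at least $1-\gamma/8$ of the table. A margin of $\gamma/4$ remains.

(b) Let $x_v=(v/(10r),0)$, and take the base points $(\pm\mathbf 1/(10r),\,0.4e_j)$. Their $L_1$ distances to $x_v$ are $0.5\mp t(v)/10$. Base points with different $j$ are at distance at least $0.8$. The function $e^{-z^2}$ is decreasing for $z\ge0$ and strictly concave on $[0,1/\sqrt2]$, so the argument of (a) applies.

(c) Let $x_v=v/\sqrt{2r}$. The kernel value between $x_v$ and $x_w$ is then $e^{-1+\langle v,w\rangle/r}$. Let $C$ consist of the decoys and the hidden row. Let $S-C$ consist of $\lfloor|C|/4\rfloor$ copies of each of $x_{\mathbf 1}$ and $x_{-\mathbf 1}$.

For fixed $v$, and $w$ uniform with a given value of $t(w)$, the variable $\langle v,w\rangle/r$ has mean $t(v)t(w)$ and variance $O(1/r)$. Hence, uniformly in $v$,
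$$DT(x_v)=\frac{2\cosh(t(v)/4)-\cosh t(v)}{3e}+o(1).$$
For large $r$, the hidden row exceeds every decoy by more than $0.003$. ∎

## 6. JOINS AND RANGE PREDICATES

### 6.1 Answering Queries Without Listing Their Answers

**Corollary 2 (Acyclic joins).** *Let $S$ be an acyclic join of relations with $N$ tuples and $d$ columns in total, with typicality measured on any set of numeric attributes. For a convex profile, an $(\epsilon,\mu)$-answer to the top-k query can be found with probability at least $0.8$ in time $\tilde O(Wd(N+k))$. For the Gaussian kernel with $\mu=1$, we have $W=2^{O(1/\epsilon)}$.*

**Proof.** After $\tilde O(dN)$ preprocessing, a uniform answer can be drawn in time $\tilde O(d)$ [22]. The $k$ answers with the smallest sums of input tuple weights can be found in time $\tilde O(d(N+k))$ [20]. Assign each attribute to one relation that contains it. Then $|o-c|^2$ is such a sum, and Theorem 2 applies. ∎

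The query need not be fixed, so the join may be exponentially larger than its input.

**Corollary 3 (Range predicates).** *Fix $\epsilon$ and $\mu$. A table with $n$ rows, $d$ typicality attributes and a constant number of selection attributes has an index of size $dn^{1+o(1)}$ with the following property. Given a box predicate on the selection attributes, a bandwidth and a convex profile, the index finds a top-1 $(\epsilon,\mu)$-answer for the table of selected rows, with probability at least $3/4$, in time $dn^{1-\Omega((\epsilon\mu)^2)}$.*

**Proof.** Build a range tree on the selection attributes. At each node, store its rows and a $\gamma$-approximate nearest neighbor structure with $\gamma=\epsilon\mu/2$. For $n$ points, such a structure has size $dn^{1+o(1)}$ and query time $dn^{1-\gamma^2/(1+\gamma)^2+o(1)}$, and succeeds with high probability [1, 8].

A box is a disjoint union of polylogarithmically many nodes. This provides both operations needed by Theorem 2. Since $\delta\ge\epsilon\mu/2$, the number $W$ is bounded by a constant. ∎

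### 6.2 Hardness for a Join of Two Tables

Theorem 3 restricts how the table is accessed. The next theorem has no such restriction, but is conditional. We use the following result of Rubinstein [19], under the Strong Exponential Time Hypothesis (SETH) for randomized algorithms.

*For every $\zeta'>0$ there is $\gamma_1>0$ such that no algorithm with running time $O(\nu^{2-\zeta'})$ finds a $(1+\gamma_1)$-approximate closest pair, in Hamming distance, between two given sets of $\nu$ vectors in $\{\pm1\}^r$, where $r=O(\log\nu)$.*

**Theorem 5 (Two-table joins).** *Assume randomized SETH, and let $\zeta>0$. No randomized algorithm finds an $(\epsilon,1)$-answer to the Gaussian top-1 typicality query on an equijoin of two tables of total size $N$, with probability at least $2/3$, in time $2^{o(1/\epsilon)}N^{2-\zeta}$.*

**Proof.** We may assume $\zeta<1/2$. Take sets $A,B$ as above for $\zeta'=\zeta/2$, with $\gamma_1\le1$. Pad the vectors so that $r=\Theta(\log\nu)$ is a perfect square.

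Choose a constant $\gamma_0\in(0,1)$ such that Hamming balls of radius $\gamma_0r$ contain at most $\sqrt\nu$ points. If the closest pair is within that radius, enumerating the balls finds it in time $\tilde O(\nu^{3/2})$. It therefore suffices to find a pair within additive error $\gamma r$, where $\gamma=\gamma_0\gamma_1$.

Use Lemma 5 with $s=1$, so that $\Delta=\Theta(1/r)$. Put $J=\lceil10/(\gamma\Delta)\rceil$ and $\epsilon=1/J$. The first table holds the first and third coordinate blocks, and the second table holds the second block. Keys and tuple identifiers are not typicality attributes. Create the following tuples.

- Under key $0$, store $A$ in the first table and $B$ in the second, scaled so that the join contains $x(v,w)$ for all $(v,w)\in A\times B$.
- Give each base point its own key. Under this key, store $\nu$ copies of the corresponding part of the point in each table.

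The input has size $\nu\log^{O(1)}\nu$. After the data and the bandwidth are scaled by $\sqrt2$, all coordinates are rational.

Each key yields $\nu^2$ answers, so $|T-T_0|\le1/(2rJ+1)\le\epsilon$. Hence the $T_0$-value of an $(\epsilon,1)$-answer is at most $4\epsilon$ below that of the closest pair.

If the answer is $x(v,w)$, Lemma 5 shows that $\operatorname{ham}(v,w)$ exceeds the minimum by at most $8\epsilon r/\Delta\le\gamma r$. If the answer is a base point, Lemma 5 shows that the minimum is at least $(1-10\epsilon/\Delta)r\ge(1-\gamma)r$, so any pair will do.

Since $1/\epsilon=\Theta(\log\nu)$, the total time is $\nu^{2-\zeta+o(1)}$. This is a contradiction. ∎

## 7. CONCLUSIONS

For Euclidean data, approximate typicality reduces to a bounded number of ordinary top-k queries at every accuracy exactly when the profile is convex. The second differences of the profile determine the exponent of the cost. For the Gaussian kernel and additive error $\epsilon$, the number of prototypes needed to reproduce the exemplar score is $2^{\Theta(1/\epsilon)}$, regardless of size and dimension. Discriminative typicality admits no such reduction.

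Two questions remain open. One is the sharp constant in the exponent. The other is to identify natural classes of answer sets on which the cost is polynomial in $1/\epsilon$.
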